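\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IV}{\mathbb{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Joint Concavity of the Magnetisation and an Extremal Property of the Curie-Weiss Model}
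\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Curie-Weiss model often stands in for a ferromagnet, or a voting population, whose interaction network is unknown. We show that it is an exact extreme case. Consider all ferromagnetic Ising models on $N$ spins whose coupling matrix is positive semi-definite with row sums at most $\beta$, diagonal included. For every $N$ and $\beta$, the Curie-Weiss model has the largest magnetisation in each constant non-negative field, and it is the unique maximiser of the zero-field susceptibility. The proof rests on a matrix form of the Griffiths-Hurst-Sherman inequality: in every ferromagnetic Ising model, the magnetisation of a spin is a jointly concave function of the vector of non-negative external fields. This inequality also implies that, among ferromagnets invariant under a common transitive group, the magnetisation and the critical temperature increase with the Dirichlet form of the couplings. We apply the results to the Curie-Weiss maximum likelihood estimator when the data come from an arbitrary zero-field ferromagnet. Its limit is at most the largest Laplacian eigenvalue of the network, and it is at least the spectral gap if the network is vertex-transitive.
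\end{abstract}

\section{Introduction}

In a ferromagnetic Ising model, binary spins tend to align along the edges of a weighted network. Few networks admit explicit calculations, and the oldest remedy is to spread the interaction evenly over all pairs of spins. The result is the Curie-Weiss model, which has a single coupling parameter $\beta$ and is understood in great detail \cite{Ellis}.

The same simplification is made in the theory of voting. There the spins are votes, their sum $S$ is the voting margin, and the size of $S$ determines the weight a population should have in a council \cite{Kirsch,KT}. Ballesteros, Mena, Siri-J\'egousse, and Toth \cite{BMST} analyse the maximum likelihood estimator of $\beta$ and propose it as a measure of social cohesion; two interacting groups are treated in \cite{BFGT}. The programme set out in \cite{BMST} aims at methods that remain useful outside the Curie-Weiss model. As no real population interacts evenly, we are led to ask what the fitted parameter says about the true network. The estimator inverts the exact second moment of $S$ for $N$ voters. An answer therefore requires a comparison between a general ferromagnet and the Curie-Weiss model \emph{of the same finite size}.

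The classical comparison is with the infinite model. Thompson \cite{Thompson} proved that if each spin has total coupling at most $\beta$, then its magnetisation in a constant field $y>0$ is at most the positive solution of $m=\tanh(\beta m+y)$; see also Pearce \cite{Pearce}. This bound does not depend on $N$, and for $\beta\geq1$ its slope at $y=0$ is infinite. Deb and Mukherjee \cite{DM} show that the Curie-Weiss limit laws persist on approximately regular graphs of large degree, subject to conditions on the degree and the spectrum. Under a spectral condition closely related to ours, mixing estimates are known up to and including the critical value \cite{CCYZ}. These results concern limits or orders of magnitude, and they do not identify an extremal model for a given $N$.

Our starting point is an idea of Newman \cite{Newman}. He derived the mean-field bound by comparing the magnetisation with a solution of the inviscid Burgers equation, using the Griffiths-Hurst-Sherman (GHS) inequality \cite{GHS} to discard a second order term. The finite Curie-Weiss model solves the \emph{viscous} Burgers equation \cite{BZ}, so we have to retain a precise part of that term. The GHS inequality is too weak for this. It says that the Hessian of a magnetisation with respect to non-negative fields has non-positive \emph{entries}, and so do its later versions \cite{Lebowitz,EMN}. This gives concavity in directions along which all fields move the same way. We need the Hessian to be \emph{negative semi-definite}, and we prove that it is. We are not aware of an earlier proof of this fact. Ours is an induction which moves one field between $0$ and $\infty$. Inductions on the set of non-zero fields were used for a different inequality by Ding, Song, and Sun \cite{DSS}, and a maximum principle approach to correlation inequalities is developed in \cite{ABBD}.

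There are four main results, all stated in Section \ref{sec:results}. Theorem \ref{thm:concave} is the concavity just described. In a stronger form, it says that replacing a field $g$ by any $h\geq|g|$ cannot increase the variance of a linear statistic, whatever the signs of its coefficients. Theorem \ref{thm:extremal} says that the Curie-Weiss model is the most strongly magnetised ferromagnet among those whose Laplacian has no eigenvalue above $\beta$. It needs no symmetry and has no error term. Theorem \ref{thm:comparison} compares two ferromagnets with a common symmetry group through their Dirichlet forms. For such models it extends Griffiths' monotonicity, since individual couplings are now allowed to decrease, and it needs no reflection positivity. Theorem \ref{thm:mle} gives the consequences for the estimator of \cite{BMST}.

Section \ref{sec:model} introduces the models. The main results are proved in Sections \ref{sec:proof_concave} and \ref{sec:proof_comparison}. Section \ref{sec:critical} deals with interacting groups and critical temperatures, and Section \ref{sec:weights} with voting weights. The classical results we rely on are collected in the Appendix.

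\section{\label{sec:model}Ferromagnets and the Curie-Weiss Model}

Let $V$ be a set of $N$ spins or voters.

\begin{defn}
A \emph{coupling matrix} is a symmetric matrix $J=(J_{ij})_{i,j\in V}$ with non-negative entries. The \emph{ferromagnet} with couplings $J$ and external field $h\in\IR^{V}$ is the distribution
\[
\IP_{J,h}\left(X=x\right)\coloneqq Z_{J,h}^{-1}\exp\left(\frac{1}{2}\sum_{i,j\in V}J_{ij}x_{i}x_{j}+\sum_{i\in V}h_{i}x_{i}\right),\quad x\in\{-1,1\}^{V},
\]
where $Z_{J,h}$ is the partition function. We set $S\coloneqq\sum_{i\in V}X_{i}$.
\end{defn}

The diagonal of $J$ has no effect on this distribution.

\begin{notation}
The symbols $\IE$ and $\IV$ denote expectation and variance, and $\one$ is the vector of ones. Inequalities between vectors hold coordinate by coordinate. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite. The third joint cumulant is
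\[
u(F,G,H)\coloneqq\IE\left[(F-\IE F)(G-\IE G)(H-\IE H)\right].
\]
Under $\IP_{J,h}$, we write
\[
m_{i}(J,h)\coloneqq\IE X_{i},\qquad C_{ij}\coloneqq\Cov(X_{i},X_{j})=\frac{\partial m_{i}}{\partial h_{j}},\qquad u_{ijk}\coloneqq u(X_{i},X_{j},X_{k})=\frac{\partial^{2}m_{i}}{\partial h_{j}\partial h_{k}}.
\]
\end{notation}

\begin{defn}
The \emph{Curie-Weiss model} (CWM) with $N\geq2$ spins and parameter $\beta$ has $J_{ij}=\beta/N$ for all $i,j$. Its magnetisation per spin in the field $y\one$ is denoted by $m_{\beta,N}(y)$. In zero field we write $\IE_{\beta,N}$ and $Z_{\beta,N}$, and we set $\vartheta_{N}(\beta)\coloneqq\IE_{\beta,N}S^{2}$.
\end{defn}

The function $\vartheta_{N}$ extends to a continuous and strictly increasing bijection from $[-\infty,\infty]$ to $[\min S^{2},N^{2}]$, with $\vartheta_{N}(0)=N$. Given the margins $S^{(1)},\ldots,S^{(n)}$ of $n$ observed votes, the maximum likelihood estimator of $\beta$ is
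\begin{equation}
\hat{\beta}_{N}\coloneqq\vartheta_{N}^{-1}(T),\qquad T\coloneqq\frac{1}{n}\sum_{t=1}^{n}\left(S^{(t)}\right)^{2}.\label{eq:mle}
\end{equation}
These facts are proved in \cite[Sections 3--5]{BMST}.

\section{\label{sec:results}Comparison with the Curie-Weiss Model}

\subsection{The Spectral Parameters $\beta_{-}$ and $\beta_{+}$}

\begin{defn}
The \emph{Laplacian} and the \emph{Dirichlet form} of $J$ are
\[
(L_{J}f)_{i}\coloneqq\sum_{j}J_{ij}(f_{i}-f_{j}),\qquad\cE_{J}(f)\coloneqq\langle f,L_{J}f\rangle=\frac{1}{2}\sum_{i,j}J_{ij}(f_{i}-f_{j})^{2}.
\]
For $N\geq2$, let $\beta_{-}(J)$ and $\beta_{+}(J)$ be the smallest and the largest eigenvalue of $L_{J}$ on the orthogonal complement of $\one$. We call $J$ \emph{transitive} if it is invariant under a group of permutations that acts transitively on $V$.
\end{defn}

The CWM has Laplacian $\beta(I-\one\one^{\top}/N)$. It is thus the only ferromagnet with $\beta_{-}=\beta_{+}=\beta$.

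\begin{rem}
\label{rem:psd}We have $\beta_{+}(J)\leq\beta$ if and only if the diagonal of $J$ can be chosen so that $J$ is positive semi-definite with row sums at most $\beta$. Indeed, such a matrix satisfies $L_{J}=\textup{diag}(J\one)-J\preceq\beta I$. Conversely, if $L_{J}\preceq\beta I$, then $\beta I-L_{J}$ is positive semi-definite, has row sums $\beta$, and agrees with $J$ off the diagonal.
\end{rem}

In Theorem \ref{thm:comparison}, we also admit a countably infinite $V$. We then assume $\sup_{i}\sum_{j}J_{ij}<\infty$. For $h\geq0$ and a finite set $\Lambda\subset V$, let $m_{i}^{\Lambda}$ be the magnetisation of the ferromagnet on $\Lambda$ with fields $h_{j}+\sum_{k\notin\Lambda}J_{jk}$, and set $m_{i}^{\Lambda}\coloneqq1$ for $i\notin\Lambda$. Shrinking $\Lambda$ amounts to sending some fields to $+\infty$. Hence, by Theorem \ref{thm:gks}, $m_{i}^{\Lambda}$ decreases as $\Lambda$ grows. The magnetisation of the plus state is
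\[
m_{i}^{+}(J,h)\coloneqq\inf_{\Lambda}m_{i}^{\Lambda}.
\]
For finite $V$, it equals $m_{i}(J,h)$.

\subsection{Main Results of the Article}

\begin{thm}[Joint Concavity]
\label{thm:concave}Let $J$ be a coupling matrix on a finite set $V$.
\begin{enumerate}
\item If $|g_{j}|\leq h_{j}$ for all $j\in V$, then
\[
\IV_{J,h}\left(\sum_{j}v_{j}X_{j}\right)\leq\IV_{J,g}\left(\sum_{j}v_{j}X_{j}\right)\quad\text{for all }v\in\IR^{V}.
\]
\item For each $i\in V$, the functions $h\mapsto m_{i}(J,h)$ and $h\mapsto\artanh m_{i}(J,h)$ are concave on $[0,\infty)^{V}$.
\end{enumerate}
\end{thm}

In particular, maximising $\IE_{J,h}S$ over a convex set of non-negative fields is a concave problem. This is the problem of allocating a campaign budget, whose mean-field approximation is studied in \cite{LL}.

\begin{thm}[Extremality of the CWM]
\label{thm:extremal}Let $J$ be a coupling matrix on $N\geq2$ spins with $\beta_{+}(J)\leq\beta$. Then:
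\begin{enumerate}
\item $m_{i}(J,y\one)\leq m_{\beta,N}(y)$ for all $i\in V$ and $y\geq0$.
\item $\IE_{J,0}\,e^{yS}\leq\IE_{\beta,N}\,e^{yS}$ for all $y\in\IR$, and $\IE_{J,0}X_{i}S\leq\vartheta_{N}(\beta)/N$ for all $i\in V$.
\item $\IE_{J,0}S^{2}\leq\vartheta_{N}(\beta)$, with equality if and only if $J_{ij}=\beta/N$ for all $i\neq j$.
\end{enumerate}
\end{thm}

In the presence of symmetry, the CWM can be replaced by any other ferromagnet.

\begin{thm}[Comparison of Dirichlet Forms]
\label{thm:comparison}Let $V$ be finite or countable, and let $\Gamma$ be a group of permutations of $V$. Let the coupling matrices $J,J'$ and the field $h\geq0$ be $\Gamma$-invariant. Assume that
\begin{enumerate}
\item[(a)] $\cE_{J}(f)\leq\cE_{J'}(f)$ for all finitely supported $f$;
\item[(b)] $L_{J}f=L_{J'}f$ for all bounded $\Gamma$-invariant $f$, which is automatic if $\Gamma$ acts transitively.
\end{enumerate}
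Then $m_{i}^{+}(J,h)\leq m_{i}^{+}(J',h)$ for all $i\in V$.
\end{thm}

The last theorem describes what the estimator (\ref{eq:mle}) measures when the population does not follow a CWM.

\begin{thm}
\label{thm:mle}Let $J$ be any coupling matrix on $N\geq2$ spins, and let the sample be i.i.d.\ with distribution $\IP_{J,0}$.
\begin{enumerate}
\item As $n\to\infty$, $\hat{\beta}_{N}$ converges almost surely to a constant $\beta^{*}(J)\in[0,\beta_{+}(J)]$. The equality $\beta^{*}(J)=\beta_{+}(J)$ holds only for a CWM.
\item If $J$ is transitive, then $\beta_{-}(J)\leq\beta^{*}(J)\leq\beta_{+}(J)$.
\item If $\beta_{+}(J)\leq\beta<b<\infty$, then for all $n\in\IN$,
\[
\IP\left\{ \hat{\beta}_{N}\geq b\right\} \leq e^{-nI_{\beta}(b)},\qquad I_{\beta}(b)\coloneqq\frac{b-\beta}{2N}\,\vartheta_{N}(b)-\ln\frac{Z_{b,N}}{Z_{\beta,N}}>0.
\]
The exponent is that of the CWM with parameter $\beta$, so it cannot be improved.
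\end{enumerate}
\end{thm}

\begin{rem}
Theorem \ref{thm:extremal} counts the diagonal, as the usual definition of the CWM does. For a regular bipartite network, $\beta_{+}(J)$ is twice the off-diagonal row sum, and Thompson's bound can then be the better one. We do not prove that the CWM is extremal when only the off-diagonal row sums are fixed. We also leave open whether $\beta^{*}(J)\geq\beta_{-}(J)$ holds without transitivity.
\end{rem}

\section{\label{sec:proof_concave}Proof of Theorem \ref{thm:concave}}

We call a random variable \emph{affine} if it has the form $c+\sum_{j}v_{j}X_{j}$ with real coefficients of any sign. The following proposition is the key to all our results.

\begin{prop}
\label{prop:key}Let $J$ be a coupling matrix and $h\geq0$. Then, under $\IP_{J,h}$,
\begin{equation}
u(X_{i},Y,Y)\leq0\quad\text{for all }i\in V\text{ and all affine }Y.\label{eq:key}
\end{equation}
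Equivalently, each of the matrices $(u_{ijk})_{j,k\in V}$ is negative semi-definite.
\end{prop}

\begin{proof}
We use induction on $N$ and, for fixed $N$, induction on the number of non-zero coordinates of $h$. For $N=0$ there is nothing to prove. If $h=0$, all $u_{ijk}$ vanish by the symmetry $X\mapsto-X$. So assume $h_{a}>0$ for some $a\in V$.

\emph{Step 1: a segment of distributions.} Let $\IP^{\pm}$ be the conditional distributions given $X_{a}=\pm1$. They do not depend on $h_{a}$. If we vary $h_{a}$ and keep the other parameters fixed, the distribution of $X$ is
\[
Q_{r}\coloneqq\frac{1+r}{2}\,\IP^{+}+\frac{1-r}{2}\,\IP^{-},
\]
where $r$ is the mean of $X_{a}$, an increasing function of $h_{a}$. Let $r_{0}$ correspond to the value $0$ and $r_{1}$ to the given value of $h_{a}$. By Theorem \ref{thm:gks}, we have $0\leq r_{0}\leq r_{1}<1$.

Statement (\ref{eq:key}) holds under $Q_{r_{0}}$, which has one non-zero field fewer. It also holds under $Q_{1}=\IP^{+}$. There $X_{a}$ is constant, and the other $N-1$ spins form a ferromagnet with fields $h_{j}+J_{aj}\geq0$. We have to deduce (\ref{eq:key}) under $Q_{r_{1}}$.

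\emph{Step 2: the cumulant along the segment.} Fix $i$, possibly equal to $a$, and an affine $Y$. Splitting off the conditional expectations given $X_{a}$, we write
\[
X_{i}=c+\alpha X_{a}+U,\qquad Y=c'+t_{1}X_{a}+W,\qquad\IE^{\pm}U=\IE^{\pm}W=0.
\]
The constants and the affine variables $U,W$ do not depend on $r$. The covariance of $X_{i}$ and $X_{a}$ under $Q_{r_{0}}$ is $\alpha(1-r_{0}^{2})$, so $\alpha\geq0$ by Theorem \ref{thm:gks}.

For $t\in\IR$, let $F(r,t)$ be the cumulant $u(X_{i},tX_{a}+W,tX_{a}+W)$ under $Q_{r}$. By Step 1,
\begin{equation}
F(r_{0},t)\leq0\quad\text{and}\quad F(1,t)\leq0\qquad\text{for all }t\in\IR,\label{eq:ends}
\end{equation}
and our aim is $F(r_{1},t_{1})\leq0$. Write $\IE_{r}$ for the expectation under $Q_{r}$, and set $\xi\coloneqq X_{a}-r$. Every random variable $G$ satisfies
\begin{equation}
\IE_{r}\left[\xi G\right]=\frac{1-r^{2}}{2}\left(\IE^{+}G-\IE^{-}G\right).\label{eq:xi}
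\end{equation}
In particular, $\IE_{r}\xi^{3}=-2r(1-r^{2})$. We also have $\IE_{r}[\xi^{2}U]=\IE_{r}[\xi^{2}W]=0$, because $U$ and $W$ are conditionally centred. Expanding $F(r,t)=\IE_{r}\left[(\alpha\xi+U)(t\xi+W)^{2}\right]$ therefore gives
\begin{equation}
F(r,t)=\ell(r)+(1-r^{2})\left(-2\alpha rt^{2}+2bt-\alpha\gamma\right),\label{eq:F}
\end{equation}
where
\[
\ell(r)\coloneqq\IE_{r}\left[UW^{2}\right],\qquad b\coloneqq\frac{\IE^{+}[UW]-\IE^{-}[UW]}{2},\qquad\gamma\coloneqq\frac{\IE^{-}W^{2}-\IE^{+}W^{2}}{2}.
\]
The function $\ell$ is a polynomial of degree at most one, and $b,\gamma$ are constants.

\emph{Step 3: the sign of $\gamma$.} We apply (\ref{eq:key}) under $Q_{r_{0}}$ to the spin $a$ and the affine variable $W$. By (\ref{eq:xi}), this reads $-(1-r_{0}^{2})\gamma\leq0$. Hence $\gamma\geq0$.

\emph{Step 4: convexity.} Suppose first that $\alpha r_{0}>0$. For $r\in[r_{0},1]$, we maximise (\ref{eq:F}) over $t$:
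\[
q(r)\coloneqq\max_{t\in\IR}F(r,t)=\ell(r)+\frac{b^{2}}{2\alpha}\left(\frac{1}{r}-r\right)+\alpha\gamma\left(r^{2}-1\right).
\]
Each of the three summands is convex in $r$. By (\ref{eq:ends}), $q(r_{0})\leq0$ and $q(1)\leq0$. Consequently, $F(r_{1},t_{1})\leq q(r_{1})\leq0$.

Now suppose that $\alpha r_{0}=0$. Then $F(r_{0},t)=F(r_{0},0)+2b(1-r_{0}^{2})t$ is non-positive for all $t$, which forces $b=0$. It follows that
\[
F(r,t)\leq F(r,0)=\ell(r)+\alpha\gamma\left(r^{2}-1\right),\quad r\in[r_{0},1].
\]
The right hand side is convex and non-positive at both ends. Again $F(r_{1},t_{1})\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concave}]
We treat the two statements separately.
\begin{enumerate}
\item Add a new spin $a$ with couplings $J_{aj}\coloneqq(h_{j}-g_{j})/2\geq0$ and field $0$. Give each $j\in V$ the field $(h_{j}+g_{j})/2\geq0$. Conditionally on $X_{a}=1$, the original spins have distribution $\IP_{J,h}$, and conditionally on $X_{a}=-1$, they have distribution $\IP_{J,g}$. Let $Y\coloneqq\sum_{j\in V}v_{j}X_{j}$ and $r\coloneqq\IE X_{a}$. The variable $W\coloneqq Y-\IE[Y\,|\,X_{a}]$ is affine, so Proposition \ref{prop:key} and (\ref{eq:xi}) yield
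\[
0\geq u(X_{a},W,W)=\frac{1-r^{2}}{2}\left(\IV_{J,h}Y-\IV_{J,g}Y\right).
\]
\item The Hessian of $m_{i}$ is $(u_{ijk})_{j,k}$, so $m_{i}$ is concave by Proposition \ref{prop:key}. Next, let $\Phi$ be the logarithm of the partition function of the ferromagnet on $V\setminus\{i\}$, as a function of the field. With $h'\coloneqq(h_{j})_{j\neq i}$ and $z\coloneqq(J_{ij})_{j\neq i}$, we have
\[
2\artanh m_{i}=2h_{i}+\Phi(h'+z)-\Phi(h'-z).
\]
The Hessian of $\Phi$ is the covariance matrix, and $|h_{j}-z_{j}|\leq h_{j}+z_{j}$. By statement 1, the Hessian of the right hand side is negative semi-definite.\qedhere
\end{enumerate}
\end{proof}

\section{\label{sec:proof_comparison}Proof of Theorems \ref{thm:extremal}, \ref{thm:comparison}, and \ref{thm:mle}}

Proposition \ref{prop:key} enters through the next lemma.

\begin{lem}
\label{lem:derivative}Let $A$ be a symmetric matrix with entries of any sign. Then
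\begin{equation}
\left.\frac{\textup{d}}{\textup{d}t}m_{i}(J+tA,h)\right|_{t=0}=\frac{1}{2}\sum_{j,k}A_{jk}u_{ijk}+\sum_{j}C_{ij}(Am)_{j}.\label{eq:derivative}
\end{equation}
If $J$ is a coupling matrix, $h\geq0$, and $A\succeq0$, then $\sum_{j,k}A_{jk}u_{ijk}\leq0$.
\end{lem}

\begin{proof}
The derivative equals $\frac{1}{2}\sum_{j,k}A_{jk}\Cov(X_{i},X_{j}X_{k})$. For all $j,k$, including $j=k$, we have
\[
\Cov(X_{i},X_{j}X_{k})=u_{ijk}+C_{ij}m_{k}+C_{ik}m_{j}.
\]
This gives (\ref{eq:derivative}). For the second claim, write $A$ as a sum of matrices $vv^{\top}$ and apply Proposition \ref{prop:key} to each.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
If $\beta=0$, the spins are independent and all statements are trivial. Let $\beta>0$ and $A\coloneqq\beta I-L_{J}$. By Remark \ref{rem:psd}, $A$ defines the same ferromagnet as $J$ and is positive semi-definite. In particular, its diagonal entries are non-negative. Thus
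\begin{equation}
A_{jk}\geq0,\qquad A\one=\beta\one,\qquad A-\frac{\beta}{N}\one\one^{\top}\succeq0.\label{eq:A}
\end{equation}
The last matrix annihilates $\one$ and agrees with $A$ on the orthogonal complement, which explains the third property. For $t,y\geq0$, we abbreviate
\[
m_{i}(t,y)\coloneqq m_{i}(tA,y\one),\qquad f(t,y)\coloneqq m_{t\beta,N}(y).
\]
These functions are smooth, with $\partial_{y}m_{i}=\sum_{j}C_{ij}$ and $\partial_{y}^{2}m_{i}=\sum_{j,k}u_{ijk}$. By (\ref{eq:A}) and Lemma \ref{lem:derivative},
\[
\sum_{j,k}A_{jk}u_{ijk}\leq\frac{\beta}{N}\,\partial_{y}^{2}m_{i},\qquad(Am)_{j}\leq\beta\max_{k}m_{k}.
\]
Since $C_{ij}\geq0$, formula (\ref{eq:derivative}) gives
\begin{equation}
\partial_{t}m_{i}\leq\frac{\beta}{2N}\,\partial_{y}^{2}m_{i}+\beta\left(\max_{k}m_{k}\right)\partial_{y}m_{i}.\label{eq:sub}
\end{equation}
For the CWM, the same formula gives the viscous Burgers equation
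\begin{equation}
\partial_{t}f=\frac{\beta}{2N}\,\partial_{y}^{2}f+\beta f\,\partial_{y}f.\label{eq:burgers}
\end{equation}
\begin{enumerate}
\item We show that $m_{i}\leq f$ on $[0,\infty)^{2}$; the case $t=1$ is the claim. The difference $m_{i}-f$ vanishes for $t=0$ and for $y=0$. By Theorem \ref{thm:gks}, both functions lie between $\tanh y$ and $1$, so the difference tends to $0$ as $y\to\infty$, uniformly in $t$.

Fix $\tau>0$ and $K>\beta N$. Suppose that $e^{-Kt}(m_{i}-f)$ is positive somewhere on $V\times[0,\tau]\times[0,\infty)$. Then it attains a positive maximum at a point $(i,t,y)$ with $t>0$ and $y>0$. At that point,
\[
m_{i}=\max_{k}m_{k},\qquad\partial_{y}m_{i}=\partial_{y}f,\qquad\partial_{y}^{2}m_{i}\leq\partial_{y}^{2}f,\qquad\partial_{t}(m_{i}-f)\geq K(m_{i}-f).
\]
We subtract (\ref{eq:burgers}) from (\ref{eq:sub}) and use $\partial_{y}f=\IV S/N\leq N$, the variance being taken in the CWM:
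\[
K(m_{i}-f)\leq\beta(m_{i}-f)\,\partial_{y}f\leq\beta N(m_{i}-f).
\]
This contradicts $K>\beta N$.

\item The derivative of $\ln\IE_{J,0}\,e^{yS}$ is $\sum_{i}m_{i}(1,y)$, and that of $\ln\IE_{\beta,N}\,e^{yS}$ is $Nf(1,y)$. Integrating statement 1 gives the first inequality for $y\geq0$, and both sides are even in $y$. The second inequality is $\partial_{y}m_{i}(1,0)\leq\partial_{y}f(1,0)$. It follows from statement 1 because both functions vanish at $y=0$.

\item The inequality follows by summing over $i$, and the CWM gives equality. For the converse, set $G\coloneqq\sum_{i}(f-m_{i})\geq0$. We now know that $\max_{k}m_{k}\leq f$. Together with $\partial_{y}m_{i}\geq0$, (\ref{eq:sub}), and (\ref{eq:burgers}), this yields
\[
\partial_{t}G\geq\frac{\beta}{2N}\,\partial_{y}^{2}G+\beta f\,\partial_{y}G.
\]
Assume $\IE_{J,0}S^{2}=\vartheta_{N}(\beta)$, that is, $\partial_{y}G(1,0)=0$. By the second part of Theorem \ref{thm:hopf}, $G$ has a zero $(t_{0},y_{0})\in(0,\infty)^{2}$. By the first part, $G$ vanishes on $[0,t_{0}]\times[0,\infty)$. At $t=0$ the spins are independent with mean $\tanh y$, so
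\[
0=\partial_{t}G(0,y)=\left(\beta(N-1)-\sum_{i\neq j}J_{ij}\right)\left(1-\tanh^{2}y\right)\tanh y.
\]
Hence $\tr L_{J}=\beta(N-1)$. The $N-1$ eigenvalues of $L_{J}$ on the complement of $\one$ are at most $\beta$, so they all equal $\beta$. Therefore, $J_{ij}=\beta/N$ for all $i\neq j$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
Set $J_{s}\coloneqq(1-s)J+sJ'$ for $s\in[0,1]$, and $D\coloneqq L_{J'}-L_{J}$. Each $J_{s}$ is a $\Gamma$-invariant coupling matrix. Off the diagonal, $J'-J$ equals $-D$. The absolute row sums of $D$ are bounded, and by (a) its finite principal submatrices are positive semi-definite.

Assume first that $h\geq\varepsilon\one$ for some $\varepsilon>0$. Let $\Lambda$ be finite with $i\in\Lambda$, and consider the model on $\Lambda$ that defines $m^{\Lambda}$ for the couplings $J_{s}$. Both its couplings and its fields depend on $s$. Lemma \ref{lem:derivative} and the convention $m_{k}^{\Lambda}=1$ for $k\notin\Lambda$ give
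\begin{equation}
\frac{\textup{d}m_{i}^{\Lambda}}{\textup{d}s}=-\frac{1}{2}\sum_{j,k\in\Lambda}D_{jk}u_{ijk}^{\Lambda}-\sum_{j\in\Lambda}C_{ij}^{\Lambda}\left(Dm^{\Lambda}\right)_{j}\geq-\sum_{j\in\Lambda}C_{ij}^{\Lambda}\left(Dm^{\Lambda}\right)_{j}.\label{eq:interpolation}
\end{equation}
If $V$ is finite, we take $\Lambda=V$. Then $m^{\Lambda}$ is $\Gamma$-invariant, and the right hand side vanishes by (b).

If $V$ is infinite, let $\Lambda$ increase to $V$ along a sequence. For fixed $s$, $m^{\Lambda}$ converges pointwise to the bounded $\Gamma$-invariant function $m^{+}(J_{s},h)$. So $(Dm^{\Lambda})_{j}\to0$ for each $j$ by (b), and these numbers are bounded uniformly in $j$, $s$, and $\Lambda$.

Lowering all fields by $\varepsilon$ leaves them non-negative. By concavity, the magnetisation of spin $i$ then drops by at least $\varepsilon\sum_{j}C_{ij}^{\Lambda}$, and it remains non-negative. Hence $\sum_{j}C_{ij}^{\Lambda}\leq1/\varepsilon$. By Theorems \ref{thm:gks} and \ref{thm:ghs}, $C_{ij}^{\Lambda}$ is non-negative and increases with $\Lambda$. Its limit is therefore a majorant which is summable in $j$. By dominated convergence, the right hand side of (\ref{eq:interpolation}) tends to $0$ for each $s$. It is also uniformly bounded. We integrate over $s\in[0,1]$ and pass to the limit to obtain $m_{i}^{+}(J',h)\geq m_{i}^{+}(J,h)$.

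For general $h\geq0$, we apply this to $h+\varepsilon\one$. Exchanging the infima over $\varepsilon$ and $\Lambda$ shows that $m_{i}^{+}(J,h)=\inf_{\varepsilon>0}m_{i}^{+}(J,h+\varepsilon\one)$, and likewise for $J'$.
\end{proof}

\begin{rem}
Condition (a) alone is not sufficient. On three spins, let the only non-zero couplings be $J_{13}=\varepsilon$ and $J'_{12}=J'_{23}=2\varepsilon$, and let $h=(y,0,0)$ with $y>0$. Then $\cE_{J}\leq\cE_{J'}$. However, $m_{3}(J,h)=\tanh y\tanh\varepsilon$ exceeds $m_{3}(J',h)=\tanh y\tanh^{2}(2\varepsilon)$ for small $\varepsilon>0$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
We take the statements in order.
\begin{enumerate}
\item By the strong law of large numbers and the continuity of $\vartheta_{N}^{-1}$, the estimator converges to $\beta^{*}(J)\coloneqq\vartheta_{N}^{-1}(\IE_{J,0}S^{2})$. Theorem \ref{thm:gks} gives $\IE_{J,0}S^{2}\geq N=\vartheta_{N}(0)$. The remaining claims follow from statement 3 of Theorem \ref{thm:extremal} with $\beta=\beta_{+}(J)$.

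\item The CWM with parameter $\beta_{-}(J)$ is invariant under all permutations, and its Dirichlet form is at most $\cE_{J}$. By Theorem \ref{thm:comparison}, $m_{\beta_{-}(J),N}(y)\leq m_{i}(J,y\one)$ for $y\geq0$. We differentiate at $y=0$ and sum over $i$ to obtain
\begin{equation}
\vartheta_{N}\left(\beta_{-}(J)\right)\leq\IE_{J,0}S^{2}.\label{eq:lower}
\end{equation}

\item Set $s\coloneqq(b-\beta)/(2N)>0$. The function $e^{sS^{2}}$ is the average of $e^{yS}$ over a centred normal variable $y$ with variance $2s$. Statement 2 of Theorem \ref{thm:extremal} thus implies
\[
\IE_{J,0}\,e^{sS^{2}}\leq\IE_{\beta,N}\,e^{sS^{2}}=\frac{Z_{b,N}}{Z_{\beta,N}}.
\]
The event $\{\hat{\beta}_{N}\geq b\}$ equals $\{T\geq\vartheta_{N}(b)\}$, and Markov's inequality applied to $e^{nsT}$ gives the bound.

The strictly concave function $s'\mapsto s'\vartheta_{N}(b)-\ln\IE_{\beta,N}\,e^{s'S^{2}}$ vanishes at $0$ and has derivative zero at $s$. Its maximum is therefore $I_{\beta}(b)$, and this number is positive. By Cram\'er's theorem \cite[Section 2.2]{DZ}, $n^{-1}\ln\IP\{T\geq\vartheta_{N}(b)\}$ converges to $-I_{\beta}(b)$ under the CWM.\qedhere
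\end{enumerate}
\end{proof}

\section{\label{sec:critical}Interacting Groups and Critical Temperatures}

A multi-group CWM is a ferromagnet in which $J_{ij}$ depends only on the groups to which $i$ and $j$ belong. Its coupling matrix is commonly assumed to be positive semi-definite, as in \cite{BFGT}. These models also have an extremal property.

\begin{cor}
Let $V$ be finite, and let $J$ be a positive semi-definite coupling matrix which is invariant under a group $\Gamma$ with orbits $V_{1},\ldots,V_{M}$. Let $J'$ be the multi-group CWM obtained by averaging $J$ over each block $V_{\lambda}\times V_{\nu}$. Then $m_{i}(J,h)\leq m_{i}(J',h)$ for all $i$ and all $\Gamma$-invariant $h\geq0$. Moreover, the group margins $S_{\lambda}\coloneqq\sum_{i\in V_{\lambda}}X_{i}$ satisfy
\[
\IE_{J,0}\,S_{\lambda}S_{\nu}\leq\IE_{J',0}\,S_{\lambda}S_{\nu}\quad\text{for all }\lambda,\nu.
\]
\end{cor}

\begin{proof}
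Let $P$ be the average of the permutation matrices of $\Gamma$. It is the orthogonal projection onto the invariant functions, it commutes with $J$, and $J'=PJP$. Hence $J\one=J'\one$, and
\[
L_{J'}-L_{J}=J-J'=(I-P)J(I-P).
\]
This matrix is positive semi-definite and annihilates the invariant functions, so Theorem \ref{thm:comparison} applies. For the last claim, take $h$ equal to $y$ on $V_{\nu}$ and $0$ elsewhere, sum over $i\in V_{\lambda}$, and differentiate at $y=0$.
\end{proof}

For a transitive $J$ on an infinite set, let $m^{*}(J)\coloneqq m_{i}^{+}(J,0)$ be the spontaneous magnetisation. The critical inverse temperature is $\beta_{c}(J)\coloneqq\inf\{t>0\,|\,m^{*}(tJ)>0\}$.

\begin{cor}
\label{cor:critical}Let $J$ and $J'$ be invariant under a common transitive group. If $\cE_{J}\leq c\,\cE_{J'}$ on finitely supported functions for some $c>0$, then
\[
m^{*}(J)\leq m^{*}(cJ')\qquad\text{and}\qquad\beta_{c}(J')\leq c\,\beta_{c}(J).
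\]
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:comparison} to $tJ$ and $ctJ'$ for each $t>0$.
\end{proof}

For translation invariant couplings on $\IZ^{d}$, set $e_{J}(p)\coloneqq\sum_{x}J_{0x}(1-\cos(p\cdot x))$ for $p\in[-\pi,\pi]^{d}$. By Plancherel's theorem, the hypothesis of Corollary \ref{cor:critical} is the pointwise inequality $e_{J}\leq c\,e_{J'}$. We give three examples.
\begin{enumerate}
\item Let $J^{(\tau)}$ be the transition matrix at time $\tau$ of the continuous-time simple random walk. This is an interaction of total mass $1$, diagonal included, and of range about $\sqrt{\tau}$. The function $e_{J^{(\tau)}}(p)=1-\exp\left(-\frac{\tau}{d}\sum_{k}(1-\cos p_{k})\right)$ increases with $\tau$. So the spontaneous magnetisation and the critical temperature are non-decreasing in the range, although every single coupling tends to $0$ as $\tau\to\infty$.

\item Let $d=2$, and let $e_{0}$ belong to nearest neighbour couplings of strength $1$. If $ae_{0}\leq e_{J}\leq be_{0}$ with $a,b>0$, then the Onsager-Yang formula \cite{BGJS} gives
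\[
\left(1-\sinh^{-4}(2a)\right)_{+}^{1/8}\leq m^{*}(J)\leq\left(1-\sinh^{-4}(2b)\right)_{+}^{1/8}.
\]

\item Let $d=1$. The couplings $J_{0x}=x^{-2}$, $x\neq0$, satisfy $e_{J}(p)\leq\pi|p|$ and have $\beta_{c}<\infty$ by \cite{FS}. Hence every $J'$ with $e_{J'}(p)\geq c|p|$ for some $c>0$ has a phase transition, however irregular its couplings. An example is $J'_{0,\pm2^{k}}=2^{-k}$ for $k\geq0$, with all other couplings zero. Here the index $k$ with $\pi/2<2^{k}|p|\leq\pi$ alone gives $e_{J'}(p)\geq2|p|/\pi$.
\end{enumerate}

\section{\label{sec:weights}Optimal Weights for Ferromagnetic Populations}

Consider $M$ independent groups of odd sizes $N_{\lambda}\geq3$, where group $\lambda$ votes according to a zero-field ferromagnet with coupling matrix $J_{\lambda}$. Its representative casts the vote $\chi_{\lambda}\coloneqq\textup{sgn}\,S_{\lambda}$ in a council. The optimal weights minimise the democracy deficit $\IE\left(\sum_{\lambda}S_{\lambda}-\sum_{\lambda}w_{\lambda}\chi_{\lambda}\right)^{2}$. The $\chi_{\lambda}$ are orthonormal, and $\IE S_{\nu}\chi_{\lambda}=0$ for $\nu\neq\lambda$. The optimal weights are therefore $w_{\lambda}=\IE|S_{\lambda}|$, as shown in \cite{Kirsch}.

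\begin{prop}
For each group,
\[
w_{\lambda}\leq\sqrt{\vartheta_{N_{\lambda}}\left(\beta_{+}(J_{\lambda})\right)}\leq\sqrt{3}\;\IE_{\beta_{+}(J_{\lambda}),N_{\lambda}}|S|.
\]
If $J_{\lambda}$ is transitive, then also $w_{\lambda}\geq\IE_{\beta_{-}(J_{\lambda}),N_{\lambda}}|S|/\sqrt{3}$.
\end{prop}

\begin{proof}
For any ferromagnet, the function $y\mapsto\IE_{J,y\one}S$ is smooth, odd, and concave on $[0,\infty)$. Its third derivative at $0$ is thus non-positive. This is the known inequality $\IE S^{4}\leq3(\IE S^{2})^{2}$ in zero field \cite{Lebowitz}. With H\"older's inequality $(\IE S^{2})^{3}\leq(\IE|S|)^{2}\,\IE S^{4}$, we obtain
\[
\frac{1}{3}\,\IE S^{2}\leq\left(\IE|S|\right)^{2}\leq\IE S^{2}.
\]
We apply this to both $J_{\lambda}$ and the CWM, and combine it with Theorem \ref{thm:extremal} and (\ref{eq:lower}).
\end{proof}

The factor $\sqrt{3}$ arises only in passing from second moments to absolute first moments. We do not know whether $\IE|S|$ obeys the comparison with factor $1$.

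\appendix

\section*{Appendix}

We state the classical results used in the proofs. For $A\subset V$, write $X_{A}\coloneqq\prod_{i\in A}X_{i}$.

\begin{thm}[Griffiths, Kelly, Sherman]
\label{thm:gks}Let $J$ be a coupling matrix on a finite set and $h\geq0$. Then $\IE X_{A}\geq0$ and $\Cov(X_{A},X_{B})\geq0$ for all $A,B\subset V$. In particular, $m_{i}\geq0$, $C_{ij}\geq0$, and $m_{i}$ is non-decreasing in each coupling and each field.
\end{thm}

\begin{proof}
See \cite{KS}.
\end{proof}

\begin{thm}[Griffiths, Hurst, Sherman]
\label{thm:ghs}Under the same assumptions, $u_{ijk}\leq0$ for all $i,j,k\in V$. In particular, $C_{ij}$ is non-increasing in each field.
\end{thm}

\begin{proof}
See \cite{GHS} or \cite{Lebowitz}.
\end{proof}

\begin{thm}[Strong Maximum Principle and Boundary Point Lemma]
\label{thm:hopf}Let $a>0$ be a constant and $b$ a bounded continuous function on $[0,\infty)^{2}$. Let $G\geq0$ be a smooth function of $(t,y)\in[0,\infty)^{2}$ with $\partial_{t}G\geq a\,\partial_{y}^{2}G+b\,\partial_{y}G$.
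\begin{enumerate}
\item If $G(t_{0},y_{0})=0$ for some $t_{0},y_{0}>0$, then $G=0$ on $[0,t_{0}]\times[0,\infty)$.
\item If $G>0$ on $(0,\infty)^{2}$ and $G(t_{0},0)=0$ for some $t_{0}>0$, then $\partial_{y}G(t_{0},0)>0$.
\end{enumerate}
\end{thm}

\begin{proof}
See \cite[Chapter 3, Section 2]{PW}.
\end{proof}

\end{document}
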